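# Optimal sample complexity for reinforcement learning with resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many reinforcement learning agents are trained in simulators that can be reset to any state seen before. With such resets, a near-optimal policy can be learned under two weak conditions: a class $\mathcal F$ contains the optimal action-value function, and the distributions induced by its greedy policies are coverable. The best known sample complexity, however, grows as $\epsilon^{-4}$ and quadratically in the coverability. In this paper, we determine the minimax sample complexity up to logarithmic factors. For returns in $[0,1]$ it is $H\Gamma\log|\mathcal F|/\epsilon^2$ transitions, where $H$ is the horizon and $\Gamma$ is the coverability summed over time steps. Our algorithm resamples each visited transition a heavy-tailed number of times, and never rewinds more than one step. The matching lower bound allows arbitrary resets, and holds even when the dynamics are known and the rewards are deterministic.

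## 1 INTRODUCTION

Value-based reinforcement learning searches a class of functions for one that satisfies the Bellman equation. The natural requirement on the class $\mathcal F$ is realizability: it should contain the optimal action-value function $Q^*$. A natural requirement on the environment is coverability (Xie et al., 2023): at each time step, some unknown distribution should dominate the state-action distributions of all candidate policies, up to a factor $C$.

However, the Bellman equation is hard to check from trajectories. A squared temporal-difference error mixes the Bellman residual with the variance of the next value, and separating them calls for several transitions from the same state (Baird, 1995).

One option is to assume that $\mathcal F$ is closed under Bellman backups, so that the variance can be subtracted. The GOLF algorithm (Jin et al., 2021) then finds an $\epsilon$-optimal policy in $\tilde O(H^2C\log|\mathcal F|/\epsilon^2)$ episodes of length $H$, for returns in $[0,1]$ (Xie et al., 2023). This assumption is much stronger than realizability, and enlarging the class can break it.

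The other option is to use a local simulator, which can be reset to previously visited states. Such access was first exploited for linear value functions (Weisz et al., 2021; Yin et al., 2022). Mhammedi et al. (2024) showed that, with resets, realizability and coverability suffice for general classes. Their algorithm, SimGolf, draws a batch of fresh transitions at every visited state-action pair. Both the batch size and the number of episodes scale as $C/\epsilon^2$, and the resulting guarantee is $\tilde O(H^5C^2\log|\mathcal F|/\epsilon^4)$ for returns in $[0,H]$. To our knowledge, this is the best bound available. It leaves an open problem: how many samples does learning with resets actually require?

In this work, we answer this question up to logarithmic factors. Let $\Gamma\le HC$ be the sum of the coverability coefficients of the $H$ time steps. For returns in $[0,1]$, we show that
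$$\tilde\Theta\big(H\Gamma\log|\mathcal F|/\epsilon^2\big)$$
transitions are necessary and sufficient. In terms of $C$ the upper bound is $\tilde O(H^2C\log|\mathcal F|/\epsilon^2)$, and this is also tight when $C\ge H$. On the reward scale of SimGolf it reads $\tilde O(H^4C\log|\mathcal F|/\epsilon^2)$. The algorithm also tolerates a misspecified class, without amplifying the approximation error by the coverability.

Several of our tools come from earlier work. Optimistic elimination and its telescoping identity are due to Jiang et al. (2017), and Lemma 4 adapts the coverability argument of Xie et al. (2023). Buying high accuracy with low probability is Levin's work investment strategy (see Goldreich, 2014), and also underlies randomized multilevel Monte Carlo (Rhee and Glynn, 2015). Sajed et al. (2018) score many value functions against one stored set of samples under a clipped loss, for a fixed policy. The closest test to ours is in a recent preprint on offline learning (arXiv:2612.22753), which rejects candidates using varying numbers of repeated transitions at pairs drawn from a given distribution. Here no such distribution is supplied, and the learner must pay to reach every state. Finally, combination locks are a standard source of lower bounds, and Krishnamurthy et al. (2025) use them against local simulators when only a policy class is given.

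## 2 LEARNING WITH A LOCAL SIMULATOR

We consider a Markov decision process (MDP) with horizon $H$. Its countable state space is divided into layers $1,\dots,H+1$, and the first layer is a single state $x_1$. A random start can be modelled with one extra layer. Each state in the first $H$ layers has a finite, ordered set of actions. A pair $z=(x,a)$ produces a random reward $r\ge0$ and a random state $x'$ in the next layer. The total reward of every trajectory is at most 1. We write $V^\pi$ for the value function of a policy $\pi$, and $V^*,Q^*$ for the optimal values.

The learner interacts with a *local simulator*. A query names a pair $(x,a)$, where $x$ is either $x_1$ or a state returned earlier, and receives an independent draw of $(r,x')$. Every query counts as one sample. At the end the learner outputs a policy, possibly randomized and history-dependent, which must act without the simulator. The policy is $\epsilon$-optimal if $V^\pi(x_1)\ge V^*(x_1)-\epsilon$.

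The learner is given a finite class $\mathcal F$ of functions from pairs to $[0,1]$. For $f\in\mathcal F$, let $V_f(x)=\max_a f(x,a)$, with $V_f=0$ on the last layer. Let $\pi_f$ be the greedy policy, with ties broken by the order of the actions. The Bellman residual is
$$b_f(z)=f(z)-\mathbb E[r+V_f(x')\mid z]\le 1 .$$
The residual of $Q^*$ is zero everywhere.

Let $d^\pi(z)$ be the probability that $\pi$ visits $z$, and let $\kappa(z)=\max_{f\in\mathcal F}d^{\pi_f}(z)$. The coverability of layer $h$ is
$$C_h=\inf_{\mu}\ \max_{f\in\mathcal F}\ \sup_{z\text{ in layer }h}\frac{d^{\pi_f}(z)}{\mu(z)}=\sum_{z\text{ in layer }h}\kappa(z),$$
where $\mu$ ranges over distributions on that layer. The equality follows by taking $\mu$ proportional to $\kappa$ (Xie et al., 2023). We call $C=\max_hC_h$ the *coverability* and $\Gamma=\sum_hC_h$ the *total coverability*.

Coverability is sometimes defined with a maximum over all policies. This can only increase it, so our upper bounds hold for that definition too. Appendix A gives a lower bound for it.

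## 3 HIGH-CONFIDENCE BOUNDS FOR OPTIMISTIC ELIMINATION

We analyze the following scheme, run for $T$ episodes from $\mathcal F_1=\mathcal F$. In episode $t$, choose $f_t\in\mathcal F_t$ to maximize $V_f(x_1)$, and generate a trajectory $z_1,\dots,z_H$ with $\pi_t=\pi_{f_t}$. At each $z_h$, run a *test*, which uses fresh randomness and rejects some subset of $\mathcal F$. Removing the rejected functions gives $\mathcal F_{t+1}$. If $\mathcal F_t$ is empty, $f_t$ is an arbitrary member of $\mathcal F$.

### 3.1 OVERVIEW

A residual of size $e$ can be detected from about $e^{-2}$ transitions. If we draw that many with probability $e^2$, the expected cost is constant. Doing so for every dyadic $e$ costs only a logarithmic factor. Each visit then rejects a function with probability comparable to its squared residual.

The remaining difficulty is the horizon. A function can be rejected only once, however many residuals it has along a trajectory. The tests therefore control only a clipped sum of squared residuals. Treating each layer separately avoids this issue but loses a factor of $H$. We instead clip the value error in a compatible way. Lemma 2 bounds the value error by the residuals met before their sum reaches 1. Lemma 3 bounds the clipped loss of the surviving functions. Lemma 4 connects the two through coverability.

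Fix a tolerance $\tau\ge0$ and an integer $J\ge0$. Let $e_f(z)$ be the largest element of $\{1,2^{-1},\dots,2^{-J}\}$ that is at most $b_f(z)-\tau$, or zero if there is none. Then
$$b_f(z)\le\tau+2^{-J}+2e_f(z).\tag{1}$$
Write $e_t=e_{f_t}$. On a trajectory of $\pi_t$, let $\nu_t$ be the first $h$ with $e_t(z_1)+\dots+e_t(z_h)\ge1$, or $H$ if there is none. Then
$$\mathbf 1\{\nu_t<H\}\le\sum_{h\le\nu_t}e_t(z_h)\le2.\tag{2}$$

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $b_f$, $e_f$ | Bellman residual of $f$, and its rounded excess over $\tau$ |
| $\kappa(z)$ | largest probability with which a greedy policy visits $z$; $\sum_z\kappa(z)=\Gamma$ |
| $w_t(z)$ | probability that $\pi_t$ visits $z$ at a step $h\le\nu_t$; at most $\kappa(z)$ |
| $\mathcal L_t(f)$ | clipped loss, $\mathbb E_{\pi_t}\min\{2,\sum_{h\le H}e_f(z_h)^2\}$ |
| $\beta$ | $\log(2\lvert\mathcal F\rvert/\delta)$, for failure probability $\delta\in(0,1)$ |

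Both $w_t$ and $\mathcal L_t(f)$ refer to a fresh trajectory, with $f_t$ and $f$ held fixed.

### 3.2 MAIN RESULT

We state the two properties needed from the test, for every $f\in\mathcal F$ and every pair $z$. Section 3.3 constructs a test that has them.

**Assumption 1.** If $b_f(z)\le\tau$, the test at $z$ rejects $f$ with probability at most $\delta/(2TH)$.

**Assumption 2.** The test at $z$ rejects $f$ with probability at least $e_f(z)^2/2$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and some $f^\circ\in\mathcal F$ has $b_{f^\circ}\le\tau$ everywhere. With probability at least $1-\delta$,*
$$V_{f^\circ}(x_1)-\frac1T\sum_{t=1}^TV^{\pi_t}(x_1)\le H(\tau+2^{-J})+\frac{6\Gamma}{T}+3\sqrt{\frac{8(J+1)\Gamma\beta}{T}} .$$

**Proof:** There are $TH$ tests. By Assumption 1, with probability at least $1-\delta/2$ none of them rejects $f^\circ$. In that case every $\mathcal F_t$ is nonempty, so $f_t\in\mathcal F_t$ and $V_{f_t}(x_1)\ge V_{f^\circ}(x_1)$. Lemma 2 then bounds the left-hand side by
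$$H(\tau+2^{-J})+\frac3T\sum_t\sum_zw_t(z)e_t(z).$$
Outside a further event of probability $\delta/2$, Lemma 3 gives $\sum_{i<t}\mathcal L_i(f_t)\le4\beta$ for every $t$. Applying Lemma 4 finishes the proof. ∎

**Lemma 2 (Clipped value error).** *For every $t$,*
$$V_{f_t}(x_1)-V^{\pi_t}(x_1)\le H(\tau+2^{-J})+3\sum_zw_t(z)e_t(z).$$

**Proof:** Let $\Delta=V_{f_t}-V^{\pi_t}$. This function is at most 1 and vanishes on the last layer. Since $\pi_t$ is greedy for $f_t$, its trajectories satisfy
$$\mathbb E[\Delta(x_h)-\Delta(x_{h+1})\mid x_1,\dots,x_h]=b_{f_t}(z_h).$$
The event $\{h\le\nu_t\}$ is determined by $z_1,\dots,z_{h-1}$. Multiplying by its indicator, summing over $h$ and taking expectations gives
$$\Delta(x_1)=\mathbb E\sum_{h\le\nu_t}b_{f_t}(z_h)+\mathbb E\,\Delta(x_{\nu_t+1}).$$
Bound the first term with (1). For the second, use $\Delta(x_{\nu_t+1})\le\mathbf 1\{\nu_t<H\}$ and (2). The result follows because $\mathbb E\sum_{h\le\nu_t}e_t(z_h)=\sum_zw_t(z)e_t(z)$. ∎

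**Lemma 3 (Loss of the survivors).** *Under Assumption 2, with probability at least $1-\delta/2$, every $t\le T$ and every $f\in\mathcal F_t$ satisfy $\sum_{i<t}\mathcal L_i(f)\le4\beta$.*

**Proof:** Fix $f$. Condition on the earlier episodes and on the trajectory of episode $i$, and let $u=\sum_he_f(z_h)^2$. The tests are independent, so $f$ passes all of them with probability at most
$$\exp(-u/2)\le1-\min\{2,u\}/4 .$$
The inequality follows from convexity on $[0,2]$ and from monotonicity beyond. Averaging over the trajectory, $f$ passes episode $i$ with conditional probability at most $1-\mathcal L_i(f)/4\le\exp(-\mathcal L_i(f)/4)$. Therefore
$$Y_t=\mathbf 1\{f\in\mathcal F_t\}\exp\Big(\frac14\sum_{i<t}\mathcal L_i(f)\Big)$$
is a nonnegative supermartingale with $Y_1=1$. By Ville's inequality, it ever exceeds $\exp(\beta)$ with probability at most $\delta/(2|\mathcal F|)$. A union bound over $\mathcal F$ completes the proof. ∎

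**Lemma 4 (Dependence on coverability).** *If $\sum_{i<t}\mathcal L_i(f_t)\le4\beta$ for every $t\le T$, then*
$$\sum_{t}\sum_zw_t(z)e_t(z)\le2\Gamma+\sqrt{8(J+1)\Gamma T\beta}.$$

**Proof:** Fix a pair $z$ and $j\in\{0,\dots,J\}$, and let $I=\{t:e_t(z)=2^{-j}\}$. Define
$$W_{z,j}=\sum_{t\in I}w_t(z),\qquad G_{z,j}=4^{-j}\sum_{t\in I}\ \sum_{i\in I,\,i<t}w_i(z).$$
Expanding the square and using $w_t(z)\le\kappa(z)$ gives
$$W_{z,j}^2\le\kappa(z)W_{z,j}+2\kappa(z)4^jG_{z,j}.$$
It follows that $2^{-j}W_{z,j}\le2^{-j}\kappa(z)+\sqrt{2\kappa(z)G_{z,j}}$. Summing over $z$ and $j$, and applying the Cauchy–Schwarz inequality,
$$\sum_t\sum_zw_t(z)e_t(z)\le2\Gamma+\Big(2(J+1)\Gamma\sum_{z,j}G_{z,j}\Big)^{1/2}.\tag{3}$$
It remains to bound
$$\sum_{z,j}G_{z,j}=\sum_t\sum_{i<t}\mathbb E_{\pi_i}\sum_{h\le\nu_i}e_t(z_h)^2\,\mathbf 1\{e_i(z_h)=e_t(z_h)\}.$$
The innermost sum is at most $\sum_he_t(z_h)^2$. Because of the indicator, it is also at most $\sum_{h\le\nu_i}e_i(z_h)$, which is at most 2 by (2). Its expectation is therefore at most $\mathcal L_i(f_t)$. Hence $\sum_{z,j}G_{z,j}\le4T\beta$, and (3) gives the result. ∎

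### 3.3 SATISFYING THE ASSUMPTIONS

Let $n_0=\lceil8\log(2TH/\delta)\rceil$. The *resampling test* at $z$ draws a level $j\in\{0,\dots,J\}$ with $\Pr(j\ge k)=4^{-k}$ for $0\le k\le J$. It then queries $z$ a total of $n_04^j$ times, obtaining samples $(r_s,x_s')$. It rejects every $f$ for which
$$f(z)-\frac1{n_04^j}\sum_s\big(r_s+V_f(x'_s)\big)>\tau+2^{-j-1}.\tag{4}$$
The same samples are used for all of $\mathcal F$.

**Lemma 5.** *The resampling test satisfies Assumptions 1 and 2, and makes at most $n_0(J+1)$ queries in expectation.*

**Proof:** Given $j$, the left-hand side of (4) has mean $b_f(z)$, and the averaged terms lie in $[0,2]$. By Hoeffding's inequality, a deviation of at least $2^{-j-1}$ in a given direction has probability at most
$$\exp(-n_0/8)\le\delta/(2TH)\le1/2 .$$
This gives Assumption 1.

Now suppose $e_f(z)=2^{-k}$. With probability $4^{-k}$ we have $j\ge k$, and then $b_f(z)\ge\tau+2^{-j}$. In that case (4) holds with probability at least $1/2$, which gives Assumption 2.

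Finally, level $k$ has probability at most $4^{-k}$ and costs $n_04^k$ queries. ∎

## 4 THE RESAMPLING ALGORITHM

Algorithm 1 combines the elimination scheme with the resampling test. Each test is run before the trajectory moves on, so the simulator only needs to undo its last step.

> **Algorithm 1: Optimistic elimination with random resampling**
>
> 1. Input $\mathcal F,\epsilon,\delta,\tau$, and an upper bound $\Gamma$ on the total coverability.
> 2. Set $J=\lceil\log_2(3H/\epsilon)\rceil$, $T=\lceil648(J+1)\Gamma\beta/\epsilon^2\rceil$ and $\mathcal F_1=\mathcal F$.
> 3. For $t=1,\dots,T$:
>    - Choose $f_t\in\arg\max_{f\in\mathcal F_t}V_f(x_1)$.
>    - For $h=1,\dots,H$, run the resampling test at $z_h=(x_h,\pi_{f_t}(x_h))$, then query $z_h$ once more to obtain $x_{h+1}$.
>    - Remove all rejected functions from $\mathcal F_t$ to obtain $\mathcal F_{t+1}$.
> 4. Return the policy that draws $t$ uniformly from $\{1,\dots,T\}$ and follows $\pi_{f_t}$ for the whole episode.

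**Corollary 1.** *Let $\epsilon,\delta\in(0,1)$, and suppose some $f^\circ\in\mathcal F$ satisfies $\|f^\circ-Q^*\|_\infty\le\zeta$. With $\tau=2\zeta$, Algorithm 1 returns an $(\epsilon+(2H+1)\zeta)$-optimal policy with probability at least $1-\delta$. Its expected number of queries is*
$$O\left(\frac{H\Gamma\log(2|\mathcal F|/\delta)}{\epsilon^2}\,\log^2\frac{3H}{\epsilon}\,\log\frac{2TH}{\delta}\right).$$

**Proof:** We have $b_{f^\circ}\le2\zeta$ and $V_{f^\circ}(x_1)\ge V^*(x_1)-\zeta$. Apply Theorem 1 with Lemma 5. By the choices of $J$ and $T$, the term $H2^{-J}$ and the last two terms of the bound are each at most $\epsilon/3$. The expected number of queries is at most $TH(1+n_0(J+1))$. ∎

The realizable case is $\zeta=0$. For $\zeta>0$, the additional error does not involve $\Gamma$, because the test applies its tolerance at each pair separately.

**Infinite classes.** An infinite class can be replaced by a uniform cover of radius $\epsilon/H$. Consider, for example, an exogenous block MDP with $S_0$ endogenous states, $A$ actions and a decoder class $\Phi$ containing the true decoder. There $C\le S_0A$ (Xie et al., 2023), and $Q^*$ is a table indexed by the layer, the decoded state and the action. Rounding the tables gives a sample complexity of $\tilde O\big(H^2S_0A(HS_0A+\log|\Phi|)/\epsilon^2\big)$. The guarantee of SimGolf for this model scales as $\epsilon^{-4}$.

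## 5 A MATCHING LOWER BOUND

Algorithm 1 starts every episode from $x_1$. One might hope to save a factor of $H$ by restarting from stored states, or a factor of $1/\epsilon$ by returning to rare ones. We show that neither is possible in the worst case.

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Let $\ell=\lceil3\log_2(B/\epsilon)\rceil$, where $B=\Gamma$ in case (a) and $B=HC$ in case (b). Suppose $\epsilon\le1/4$, $H\ge100\ell^2$ and $K\ge2^\ell$. Consider a learner that returns an $\epsilon$-optimal policy with probability at least $2/3$ on every problem with horizon $H$, $Q^*\in\mathcal F$, $|\mathcal F|\le K$, and the coverage stated below. On some such problem, its number of queries $N$ obeys the corresponding bound.*

*(a) For total coverability at most $\Gamma$, where $\Gamma\ge4H$,*
$$\mathbb EN\ge c_0\,\frac{H\Gamma\log K}{\epsilon^2\ell^3}.$$

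*(b) For coverability at most $C$, where $C\ge100\ell^2$,*
$$\mathbb EN\ge c_0\,\frac{HC\min\{H,C\}\log K}{\epsilon^2\ell^3}.$$

**The construction.** Let $S,R,D$ be positive integers, to be chosen in the proof, and set
$$n=\lfloor H/4\rfloor,\qquad p=4\epsilon/n,\qquad M=\lceil D/p\rceil,\qquad q=1-(1-p)^n .$$
Since $np=4\epsilon\le1$, we have $2\epsilon\le q\le4\epsilon$. We will ensure that
$$R(\ell+1)\le H/2,\qquad D\ge12(\ell+2),\qquad MD\le2^\ell.\tag{5}$$

A *key* is an array of independent bits $(u_{ik},g_{ik})$, for $i\in[M]$ and $k\in[\ell]$. Each $u_{ik}$ is uniform, and each $g_{ik}$ equals 1 with probability $1/D$. We call $u_i=(u_{i1},\dots,u_{i\ell})$ the code of index $i$.

The MDP is indexed by a vector of secrets $\theta\in([R]\times[M])^S$. Every layer after the second has a sink state, which leads to the next sink. States have a single action unless a choice is described. An episode has five stages.

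1. *Context.* From $x_1$ the agent moves to a uniformly random context $c\in[S]$, where it chooses a branch $\rho\in[R]$. All later states except the sinks record $c$ and $\rho$.
2. *Waiting.* The next $n$ layers contain waiting states. From each, with probability $p$, the agent moves to a state holding a freshly drawn key. Otherwise it keeps waiting, or enters the sink after the last waiting layer.
3. *Carrying.* The layers after the waiting period contain $R$ disjoint windows of $\ell+1$ consecutive layers. The key is carried unchanged to the start of window $\rho$.
4. *Lock.* Here the state also holds bits $y_1,\dots,y_M$, initially all 1. At step $k\le\ell$ of the window, the agent chooses $a\in\{0,1\}$, and every bit is updated by
$$y_i\leftarrow\big(y_i\wedge[a=u_{ik}]\big)\vee g_{ik}.$$
The bits $u_{ik},g_{ik}$ with this $k$ are then erased from the state.
5. *Payment.* In the last layer of the window, the reward is 1 if $\theta_c=(\rho,i)$ for some $i$ with $y_i=1$. The agent then enters the sink.

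All other rewards are zero. The stages fit within $H$ layers by (5). The dynamics do not depend on $\theta$, and may be revealed to the learner. An agent that knows $\theta_c=(\rho,i)$ chooses branch $\rho$ and, if it obtains a key, enters the code $u_i$. Thus $V^*(x_1)=q$. We let $\mathcal F$ consist of the optimal action-value functions $Q^*_\theta$ for all $\theta$.

The bits $g_{ik}$ keep about a $1/D$ fraction of the indices switched on. This hides the index that a greedy policy is following, and so keeps the coverability small. These bits are drawn along with the key, so a reset inside the lock cannot refresh them.

**Proof of Theorem 6:** Take $S=\lfloor(\log_2K)/\ell\rfloor$. In case (a), take
$$R=1,\qquad D=\Big\lfloor\frac{\Gamma}{16\epsilon(\ell+1)}\Big\rfloor.$$
In case (b), take
$$R=\Big\lfloor\min\Big\{\frac C4,\frac H{2(\ell+1)}\Big\}\Big\rfloor,\qquad D=\Big\lfloor\frac C{16\epsilon}\Big\rfloor.$$
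The hypotheses give $S,R\ge1$ and the first two conditions in (5). In both cases $R\le B$, and $D$ and $1/p$ are at most $B/(16\epsilon)$. Hence $M\le(B/\epsilon)^2$, so both $MD$ and $RM$ are at most $2^\ell$. This gives the last condition in (5), and also $|\mathcal F|\le(RM)^S\le K$.

By Lemma 7, the total coverability in case (a) is at most $2H+8\epsilon D(\ell+1)\le\Gamma$. The coverability in case (b) is at most $R+1+8\epsilon D\le C$. Substituting $S,R,D$ and $n$ into Lemma 8 gives the two bounds. ∎

**Lemma 7 (Coverability of the construction).** *Under (5), $C_h\le R+1+8\epsilon D$ for layers inside a window, and $C_h\le R+1$ for all other layers.*

**Proof:** The first two layers contribute 1 and $R$. In a later layer, the sink contributes at most 1. Given the context and the branch, the probabilities of the waiting and carrying states do not depend on the policy. These states therefore contribute at most $1/S$ for each $(c,\rho)$, and at most $R$ in total.

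A layer lies in the window of at most one branch $\rho$. Fix $c$, and consider the greedy policy of $Q^*_\theta$. It enters this window only if $\theta_c=(\rho,i)$ for some $i$, and then does so with probability $q/S$. Condition on this event. Call $y_{i'}$, together with the unerased key bits of index $i'$, *coordinate $i'$* of the state. Inside the window, $Q^*_\theta$ depends only on coordinate $i$ and the action. The greedy actions are therefore functions of the original key bits of index $i$.

Consider the state after $k\ge1$ lock steps. For any fixed action sequence, the coordinates other than $i$ are independent. They have a common law $\lambda_k$, which does not depend on the actions because the codes are uniform. Under $\lambda_k$, the unerased bits have their prior law, and the bit $y$ is independent of them with mean $\alpha_k$, where
$$\alpha_0=1,\qquad 1-\alpha_k=(1-\alpha_{k-1}/2)(1-1/D).$$
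Since $D\ge3$, both $\alpha_k$ and $1-\alpha_k$ are at least $1/D$.

Conditioning on the original bits of index $i$ shows that the other coordinates are independent of coordinate $i$. The unerased bits of coordinate $i$ also have their prior law, so the law of that coordinate is at most $D\lambda_k$ pointwise. The law of the whole state is thus at most $D\lambda_k^{\otimes M}$, a bound that does not depend on $i$. For $k=0$, the law itself does not depend on $i$. Summing over states, at most two actions, and $S$ contexts, the window contributes at most $2qD\le8\epsilon D$. ∎

**Lemma 8 (Cost of finding the secrets).** *Under (5), suppose a learner is $\epsilon$-optimal with probability at least $2/3$ for every $\theta$. For uniformly random $\theta$,*
$$\mathbb EN\ge\frac{SRDn}{288\,\epsilon(\ell+2)}.$$

**Proof:** Say that a key *exposes* index $i$ if some $g_{ik}$ equals 1, or if another index has the same code. For a fresh key, this has probability at most $\ell/D+M2^{-\ell}\le(\ell+1)/D$. An unexposed index ends with $y_i=1$ only if the action sequence equals $u_i$. So in any payment state derived from a key, at most one unexposed index has $y_i=1$.

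Let $m=RD/(12p(\ell+2))$. Fix a context $c$, and let $N_c$ count the queries at states of that context. Define a *null run* of the learner, in which all rewards in context $c$ are zero. It uses the same random draws as the real run, and the same secrets in the other contexts. It is stopped before making more than $m$ queries in context $c$. If it is stopped, or never ends, its output is a fixed policy. The null run is independent of $\theta_c$.

Let $Z$ be the set of all $(\rho,i)$ such that the null run queries a payment state of context $c$ and branch $\rho$ with $y_i=1$. Every such state derives from a key that the run has drawn, because the learner can query only states it has seen. Each query draws a key with probability at most $p$, and each payment query adds at most one index not exposed by its key. Since $pM\ge D$,
$$\mathbb E|Z|\le m\Big(\frac{pM(\ell+1)}D+1\Big)\le\frac{mpM(\ell+2)}D .$$
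By independence, $\Pr(\theta_c\in Z)=\mathbb E|Z|/(RM)\le1/12$.

Next consider the policy output by the null run, acting in context $c$. It obtains a key with probability $q$. Given that it does, the expected number of indices with $y_i=1$ at payment is at most $M(\ell+1)/D+1\le M(\ell+2)/D$. Its trajectory up to that point is independent of $\theta_c$. Its expected value in context $c$ is therefore at most $q(\ell+2)/D\le q/12$.

If $\theta_c\notin Z$ and $N_c\le m$, the real run coincides with the null run. No policy has value above $q$ in any context. So the expected value of the real output in context $c$ is at most
$$q\big(\Pr(N_c>m)+\tfrac1{12}+\tfrac1{12}\big).$$
Averaging over $c$ and using Markov's inequality, its expected value from $x_1$ is at most $q\big(\mathbb EN/(Sm)+1/6\big)$. By hypothesis it is also at least $\frac23(q-\epsilon)\ge q/3$. Hence $\mathbb EN\ge Sm/6$, which is the stated bound. ∎

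## 6 CONCLUSION

In this work, we determined the sample complexity of reinforcement learning with resets, under realizability and total coverability, up to logarithmic factors. Randomizing the number of resampled transitions removes the need for closure under Bellman backups, at a logarithmic cost per step. In the worst case, rewinding a single step is as useful as returning to any visited state.

Several questions remain. If only the largest per-layer coefficient $C$ is constrained and $C<H$, our bounds differ by a factor of $H/C$. If coverability is taken over all policies, they are tight in $C$, $\log|\mathcal F|$ and $\epsilon$, but differ by a factor of $H$. Finally, like GOLF and SimGolf, Algorithm 1 optimizes over a version space. We do not know whether the same rate can be reached with only a regression oracle.

## A COVERABILITY OVER ALL POLICIES

Lemma 7 concerns greedy policies. When coverability is taken over all policies, the usual bandit argument (Auer et al., 2002) shows that Corollary 1 is still optimal up to one factor of $H$ and logarithms.

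**Proposition 9.** *Let $H\ge3$, $\epsilon\le1/16$ and $K\ge C\ge13$. Consider problems with $Q^*\in\mathcal F$, $|\mathcal F|\le K$ and all-policy coverability at most $C$. Returning an $\epsilon$-optimal policy with probability $2/3$ on all of them requires $\Omega\big(HC\log K/(\epsilon^2\log C)\big)$ expected queries in the worst case.*

**Proof:** Let $A=\lfloor C\rfloor-1$, $S=\lfloor\log K/\log A\rfloor$, $n=H-2$ and $\gamma=4\epsilon$. From $x_1$ the agent moves to a uniform context $c\in[S]$ and chooses one of $A$ chains of length $n$. At each step of chain $a$, with probability $1/n$, it receives a Bernoulli reward of mean $\frac12+\gamma\mathbf 1\{a=\theta_c\}$ and enters a sink. Otherwise it moves on with no reward. The all-policy coverability is at most $A+1\le C$. The optimal action-value functions for $\theta\in[A]^S$ form a class of size at most $K$.

Let $\xi_c$ be the probability that the output policy chooses chain $\theta_c$ in context $c$. A chain reaches its Bernoulli reward with probability at least $1/2$. An $\epsilon$-optimal policy therefore has $\frac1S\sum_c\xi_c\ge1/2$. For uniform $\theta$, this gives $\frac1S\sum_c\mathbb E\xi_c\ge1/3$.

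Fix $c$, and stop the learner before it exceeds $m=nA/(288\gamma^2)$ queries in that context. Compare the stopped run with a null run in which every chain of context $c$ has mean $1/2$. Since $\gamma\le1/4$, each query to chain $a$ adds at most $4\gamma^2/n$ to the Kullback–Leibler divergence of the null run from the run with $\theta_c=a$. Other queries add nothing. By Pinsker's and Jensen's inequalities, the total variation distance between these runs, averaged over $a$, is at most $\sqrt{2\gamma^2m/(nA)}=1/12$.

The output of the null run chooses $\theta_c$ with probability $1/A\le1/12$. Hence $\mathbb E\xi_c\le\Pr(N_c>m)+1/6$, where $N_c$ counts the queries in context $c$. Averaging over $c$ and using Markov's inequality gives $\mathbb EN\ge Sm/6$. ∎
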